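# The Prediction Cost of Linear Probabilistic Label Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic label trees (PLTs) with linear node classifiers serve in extreme multi-label classification as a fast substitute for the linear 1-vs-All model. We determine how fast such a tree can be if it must predict as well as the model it replaces. Consider any linear model with $m$ labels, a fixed number $d$ of features, and weights of $m^{o(1)}$ bits, and let $k=m^{o(1)}$. We construct a PLT with logistic nodes that returns exactly the top $k$ labels of the model after $m^{1-1/\lceil d/2\rceil+o(1)}$ calls to node classifiers. For threshold-based prediction with at most $k$ positive labels, $m^{1-1/\lfloor d/2\rfloor+o(1)}$ calls suffice. Next, we prove that both exponents are optimal. The lower bound extends to inexact trees and to ensembles, and it leaves only a polylogarithmic speed-up once $d$ is of order $\log m$. Furthermore, we show that weights of unbounded precision still admit a sublinear cost, but can force a strictly larger exponent. Finally, we show that $2k+1$ features adapted to the tree always allow a logarithmic cost.

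## 1 Introduction

In document tagging, product recommendation and search advertising, a classifier has to pick a few relevant labels out of hundreds of thousands. The linear 1-vs-All model keeps one weight vector per label and evaluates all of them on each instance. It is accurate, but its prediction time is proportional to the number $m$ of labels. A probabilistic label tree (Jasinska et al., 2016) places the labels in the leaves of a tree and a classifier in each node. Prediction explores only the promising branches. Widely used systems such as Parabel (Prabhu et al., 2018) take the node classifiers to be linear.

Jasinska-Kobus et al. (2020) report that such trees are about as accurate as 1-vs-All and up to a thousand times faster. They also prove two kinds of guarantees. The regret of a PLT is small if its node classifiers are close to the Bayes-optimal ones. The cost of a balanced PLT is logarithmic if its normalized label estimates have a bounded sum. Neither guarantee says that *linear* nodes can be accurate and fast together. A node has to recognize a union of many labels, and a union of halfspaces is not a halfspace.

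We therefore study the following question. Given a linear 1-vs-All model, how many classifier calls does the best linear PLT need to make the same predictions?

### 1.1 Main contribution

The table gives the exponent of $m$ in the worst-case prediction cost, for fixed $d\ge2$ and $k=m^{o(1)}$. All lower bounds hold already for $k=1$.

| Prediction | Weights | Upper bound | Lower bound |
|---|---|---|---|
| top $k$ | $m^{o(1)}$ bits | $1-1/\lceil d/2\rceil$ | $1-1/\lceil d/2\rceil$ |
| thresholds | $m^{o(1)}$ bits | $1-1/\lfloor d/2\rfloor$ | $1-1/\lfloor d/2\rfloor$ |
| thresholds | real, $d=3s-1$ | $1-1/d$ | $1-1/(2s-1)$ |

#### 1.1.1 Exact trees with linear nodes

We know of no earlier sublinear guarantee for linear PLTs that reproduce an arbitrary linear model. The closest result is the partition tree of Matoušek (1992b) for halfspace range reporting, which has the same exponents. Its nodes test whether a halfspace meets a simplex. This is a disjunction of linear tests, and a path of a PLT cannot compute it, because the path accepts a convex set of instances. Ball trees for inner-product search (Ram and Gray, 2012) also use nonlinear bounds.

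We use Matoušek's partitions, but represent each group of labels by one vector. This vector scores at least as high as a member of the group whenever that member is among the $k$ best labels. It thus gives an exact one-sided form of the max-heap property that tree-based recommenders try to learn (Zhu et al., 2018). The idea is borrowed from the illumination of convex bodies (Hadwiger, 1960; Boltyanski, 1960), where the number of light sources needed depends only on the dimension.

#### 1.1.2 Lower bounds

Daniely et al. (2012) compare the approximation errors of 1-vs-All and of trees that follow a single path. Busa-Fekete et al. (2019) study the cost of PLTs without restricting the form of the node classifiers. We bound the cost of every tree structure with linear nodes, however it is trained and however many paths it explores. In our hard instances each label has several unrelated meanings, a difficulty observed empirically by Liu et al. (2021). Pointer-machine lower bounds for range reporting (see Afshani and Cheng, 2022) concern structures that may store a point many times, and give smaller exponents.

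#### 1.1.3 Precision and learned features

For simplex-based nodes, the precision of the weights does not affect Matoušek's bound. For linear nodes it matters. With five features, the exponent for thresholds rises from $1/2$ to at least $2/3$ when the precision is unbounded.

All these bounds concern given features. It is known that $2k+1$ suitably chosen features let a flat linear model express every set of at most $k$ labels (Alon et al., 1985; Grivas et al., 2024). We show that the same number suffices for all nodes of any label tree.

### 1.2 Organization of the paper

Section 2 defines the models. Section 3 gives the construction, and Section 4 the matching lower bound. Section 5 treats weights of unbounded precision, and Section 6 learned features. Section 7 concludes. The remaining proofs are in the appendices.

## 2 Problem statement

An instance has $d\ge2$ real features. We append a constant coordinate $1$, so that $x\in\mathbb R^{d+1}$. A *1-vs-All model* consists of vectors $w_1,\dots,w_m\in\mathbb R^{d+1}$, and label $j$ has score $\langle w_j,x\rangle$. The model has *precision* $L$ if all its weights are ratios of $L$-bit integers. It predicts either the $k<m$ labels with the highest scores or the labels with positive scores. Other label-specific thresholds can be absorbed into the biases.

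For a bounded set $\mathcal X$ of instances and $\gamma>0$ we define two subsets.

- $\mathcal X_{\rm top}$ contains the instances whose $k$-th highest score exceeds the next one by at least $\gamma$.
- $\mathcal X_{\rm thr}$ contains the instances with at most $k$ positive scores, each of them at least $\gamma$.

None of our cost bounds depends on $\mathcal X$ or $\gamma$. In particular, $\mathcal X_{\rm top}$ can be any finite test set without ties.

A *linear PLT* is a rooted tree $T$ with one leaf per label and a vector $u_v$ in each node $v$. With $\sigma(z)=1/(1+e^{-z})$, its estimates are
$$\hat\eta(x,v)=\sigma(\langle u_v,x\rangle),\qquad \hat\eta_v(x)=\prod_{v'\in{\rm Path}(v)}\hat\eta(x,v'),$$
where ${\rm Path}(v)$ is the path from the root to $v$. We write ${\rm pa}(v)$ for the parent of $v$ and $\deg_v$ for its number of children.

To *expand* a node is to evaluate the classifiers of its children. We use the two prediction procedures of Jasinska-Kobus et al. (2020).

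- *Threshold search* has a threshold $\tau_j>0$ for each label, and $\tau_v$ is the smallest threshold below $v$. It expands the internal nodes, and outputs the leaves, with $\hat\eta_v(x)\ge\tau_v$.
- *Top-$k$ search* repeatedly takes the evaluated, unprocessed node with the highest $\hat\eta_v(x)$. It expands this node or, if it is a leaf, outputs it. It stops after $k$ outputs.

The *cost* is the number of classifier calls,
$$c(T,x)=1+\sum_{v\text{ expanded}}\deg_v .$$

We allow nodes with a single child, which only strengthens the lower bounds. In our constructions they can be removed from the top down, by moving one leaf up to each such node and contracting subtrees with a single label. This at most doubles the cost bounds.

## 3 Construction of linear PLTs

Our main result converts a 1-vs-All model into a tree. The tree structure depends on the weights alone, and no training data are needed.

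**Theorem 1.** *For all $d\ge2$ and $\delta>0$ there is a constant $C$ such that the following holds for every 1-vs-All model of precision $L$.*

1. *Some linear PLT with top-$k$ search returns the top $k$ labels of the model on every $x\in\mathcal X_{\rm top}$, with*
$$c(T,x)\le C L^{C}k^{1/h}m^{1-1/h+\delta},\qquad h=\lceil d/2\rceil .$$
2. *Some linear PLT with threshold search returns the labels with positive scores on every $x\in\mathcal X_{\rm thr}$, with the same bound for $h=\lfloor d/2\rfloor$.*

Since the predictions are identical, the tree has the same precision@$k$, or the same Hamming loss and F-measure, as the 1-vs-All model on these instances. The rest of this section proves the theorem.

### 3.1 Representatives of label groups

We view labels as points of $\mathbb R^n$ and instances as affine functions $\varphi:\mathbb R^n\to\mathbb R$. Sets of points may contain repetitions. We call $\varphi$ *$k$-sparse* on $S$ if it is positive on at most $k$ points of $S$.

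The next lemma is the key step. Its number of groups does not depend on the size of $S$.

**Lemma 1.** *Let $S\subset\mathbb R^n$ be finite, $R\ge2$, and $0<\varepsilon\le 1/(2R(n+1))$. One can set aside at most $2(n+1)^2k$ points, split the rest into at most $(3/\varepsilon)^{n+1}$ groups, and give each group a representative $g\in\mathbb R^n$, so that for every affine $\varphi$:*

*(a) If $\varphi$ is $k$-sparse on $S$ and $\varphi(p)>0$ for a point $p$ of the group, then $\varphi(g)\ge\varphi(p)$.*

*(b) If $c\le-\varphi\le Rc$ on $S$ for some $c\ge0$, then $\varphi(g)\le0$.*

*(c) Suppose the construction is also applied to $S'\subseteq S$ with $\varepsilon'\le\varepsilon/(2(n+1))$, and $p$ receives there the representative $g'$. Under the assumptions of (a), $\varphi(g)\ge\varphi(g')$.*

*Proof.* Let the *core* $K(S)$ be the set of points at which every function that is $k$-sparse on $S$ is non-positive. This is a Tukey depth region of $S$. It is a compact convex subset of ${\rm conv}(S)$, and $K(S')\subseteq K(S)$ for $S'\subseteq S$.

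Take any $Q\subseteq S$ with more than $(n+1)k$ points. Any $n+1$ of the sets ${\rm conv}(Q\setminus F)$ with $|F|\le k$ share a point of $Q$. By Helly's theorem all these sets share a point, and this point lies in $K(S)$. Hence a convex set disjoint from $K(S)$ contains at most $(n+1)k$ points of $S$. In particular, if the core is empty we may set aside all of $S$.

Otherwise, let $v_0,\dots,v_e\in K(S)$ span a simplex of maximum volume in the affine hull of $K(S)$. Let $\beta_0,\dots,\beta_e$ be the barycentric coordinates on this hull. Replacing $v_i$ by a point $a$ multiplies the volume by $|\beta_i(a)|$, so $|\beta_i|\le1$ on $K(S)$. The points of the hull with all $|\beta_i|\le1$ form an intersection of $2(n+1)$ closed halfspaces, each containing $K(S)$. At most $2(n+1)^2k$ points of $S$ lie outside it, and we set them aside.

We group the remaining points $p$ by the integers $\lfloor\beta_i(p)/\varepsilon\rfloor$, which gives at most $(3/\varepsilon)^{n+1}$ groups. Put
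$$\alpha_i=\beta_i(p)-\varepsilon\big(\lfloor\beta_i(p)/\varepsilon\rfloor-1\big)\in[\varepsilon,2\varepsilon),\qquad A=\sum_i\alpha_i\le 1/R,$$
$$g=\frac{p-\sum_i\alpha_iv_i}{1-A}=\frac{\sum_i(\beta_i(p)-\alpha_i)v_i}{\sum_i(\beta_i(p)-\alpha_i)} .$$
The second expression shows that $g$ depends only on the group of $p$. For affine $\varphi$,
$$\varphi(g)=\frac{\varphi(p)-\sum_i\alpha_i\varphi(v_i)}{1-A}.\tag{1}$$

For (a), all $\varphi(v_i)$ are non-positive, so $\varphi(g)\ge\varphi(p)$. For (b), the $v_i$ lie in ${\rm conv}(S)$, so the numerator of (1) is at most $-c+ARc\le0$.

For (c), we mark the objects built from $S'$ with primes. We have $A'\le\varepsilon\le\alpha_i$ for all $i$. Each $v'_j$ lies in $K(S)$, so $\beta_i(v'_j)\le1$. Since $-\varphi(v_i)\ge0$,
$$-\sum_j\alpha'_j\varphi(v'_j)=\sum_i\Big(\sum_j\alpha'_j\beta_i(v'_j)\Big)(-\varphi(v_i))\le-\sum_i\alpha_i\varphi(v_i).$$
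Thus in (1) the numerator for $g$ is at least the one for $g'$, which is positive, and the denominator is no larger. ∎

Unlike a centroid, a representative is pushed away from the other labels. Sparsity makes this safe, because an instance cannot score high in the core.

### 3.2 Tree structure

Property (b) switches a group off only if the scores in $S$ are negative and of similar magnitude. We obtain the sign from Matoušek's partition theorems. We say that $\varphi$ *cuts* a set if it is positive at one of its points and non-positive at another.

**Fact 1** (Matoušek, 1992a,b). *Fix $n\ge2$. Let $S$ consist of $N$ points of $\mathbb R^n$, and let $2\le r\le N/2$. Then $S$ can be split into classes $S_i$ with $N/(2r)\le|S_i|\le2N/r$, each contained in a closed polyhedron $\Delta_i$ given by $O(1)$ inequalities, with either one of the following properties.*

*(i) Every affine function cuts $O(r^{1-1/n})$ of the polyhedra.*

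*(ii) Every affine function that is positive on at most $N/r$ points of $S$ cuts $O(r^{1-1/\lfloor n/2\rfloor}+\log r)$ of the polyhedra.*

The original statements count simplices crossed by a hyperplane. The form above follows by applying them to $\{\varphi=\zeta\}$ for small $\zeta>0$. Degenerate sets are handled by perturbing the points and passing to a limit inside a bounding box.

The magnitudes are controlled by the precision. Similar arguments are used in parametric optimization (Radzik, 1992).

**Lemma 2.** *Fix $n$. Let $S\subset\mathbb R^n$ be finite and of precision $L$, and let $\lambda$ be an affine function with arbitrary real coefficients. The non-zero values of $|\lambda|$ on $S$ lie in $O(L)$ intervals of the form $[c,2c]$.*

*Proof.* Sort $S$ by increasing $|\lambda|$ and select an affine basis greedily. Each $p\in S$ is an affine combination of the basis points that do not come after it. By Cramer's rule the coefficients are at most $2^{O(L)}$ in absolute value. If $b$ is the last of these basis points, then $|\lambda(b)|\le|\lambda(p)|\le2^{O(L)}|\lambda(b)|$. There are at most $n+1$ basis points. ∎

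**Proposition 1.** *Fix $n\ge2$ and $\delta>0$, and let $h=\lfloor n/2\rfloor$. For any points $p_1,\dots,p_m\in\mathbb R^n$ of precision $L$ there is a label tree of constant depth with a point $g_v$ in each non-root node, equal to $p_j$ in leaf $j$. For every $k$-sparse $\varphi$ it has two properties.*

1. *If $\varphi(p_j)>0$, then $\varphi(g_v)$ does not increase along the path to leaf $j$.*
2. *A search that expands only the root and nodes with $\varphi(g_v)>0$ costs $O(L^{O(1)}k^{1/h}m^{1-1/h+\delta})$.*

*Proof.* Let $H=\lceil2/\delta\rceil$ and $r=2(m/k)^{1/H}$. The root holds all points. If a node at depth $l$ holds a set $S$ with $|S|\le2rk$, its points become its children. Otherwise we proceed in three steps.

1. Split $S$ into classes $S_i\subseteq\Delta_i$ by Fact 1(ii). Write $\Delta_i=\{\lambda_1\ge0,\dots,\lambda_b\ge0\}$ with $b=O(1)$.
2. By Lemma 2, split each class into $O(L^b)$ *blocks*, on each of which every $\lambda_a$ either vanishes or varies by a factor of at most 2.
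3. Apply Lemma 1 to each block with $R=2$ and $\varepsilon=(4(n+1))^{-l-1}$. The points set aside become leaves of the node. Each group becomes a child, with its representative as $g_v$, and is processed recursively.

The sizes shrink by a factor of at least $r/2$ per level, so internal nodes have depth at most $H$. Hence $\varepsilon$ is bounded below by a constant, and each node has $O(rkL^b)$ children. Property 1 follows from Lemma 1(a) and (c).

Suppose that $\varphi$ does not cut $\Delta_i$. Since $|S_i|>k$, we have $\varphi\le0$ on $\Delta_i$. By Farkas' lemma,
$$-\varphi=c_0+\sum_a c_a\lambda_a\qquad\text{with }c_0,\dots,c_b\ge0 .\tag{2}$$
So on each block of $S_i$ the function $-\varphi$ lies in an interval $[c,2c]$. By Lemma 1(b), no group from $S_i$ is expanded.

Every expanded node therefore has $O(L^br^{1-1/h}\log r)$ expanded children. The total cost is
$$O\Big(rkL^b\big(L^br^{1-1/h}\log r\big)^H\Big)=O\Big(L^{b(H+1)}k\,(m/k)^{1-1/h+2/H}\Big).\qquad∎$$

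### 3.3 Node classifiers

*Proof of Theorem 1, part 1.* Apply Proposition 1 to $w_1,\dots,w_m$ with $n=d+1$, so that $\lfloor n/2\rfloor=\lceil d/2\rceil$. Let $B$ bound all the scores $\langle g_v,x\rangle$ on $\mathcal X$, and give the root the vector $g$ whose score is the constant $B$. Set $u_v=0$ in the root and
$$u_v=\Lambda\,(g_v-g_{{\rm pa}(v)})$$
elsewhere, for a large $\Lambda$.

Take $x\in\mathcal X_{\rm top}$ and let $t$ be its $(k+1)$-st highest score. The function $\varphi(w)=\langle w,x\rangle-t$ is positive exactly on the top $k$ labels. Since $\log\sigma(z)\le z$, a telescoping sum gives
$$\log\hat\eta_v(x)\le\Lambda(t-B)\qquad\text{whenever }\varphi(g_v)\le0 .$$

On the path to a top label all logits are non-positive, by property 1. For $z\le0$ we have $\log\sigma(z)\ge z-\log2$. Each node $v$ of this path therefore satisfies
$$\log\hat\eta_v(x)\ge\Lambda(t+\gamma-B)-(H+2)\log2 .$$

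Choose $\Lambda\gamma>(H+2)\log2$. The search then outputs all top $k$ labels before it takes any node with $\varphi(g_v)\le0$. Property 2 bounds its cost.

*Part 2.* Put the labels with $w_j=0$ under a node with logit $0$. Split the others into $2(d+1)$ sets by the position and sign of the largest coordinate of $w_j$ in absolute value. In each set, the points $p_j=w_j/\|w_j\|_\infty$ have precision $O(L)$ and lie in an affine hyperplane of $\mathbb R^{d+1}$. Apply Proposition 1 in this hyperplane, with $n=d$ and $\varphi(p)=\langle p,x\rangle$, and join the resulting trees under a common root.

Give the common root and the roots of these trees the constant logit $\Lambda$. Set $u_v=\Lambda g_v$ in their other nodes, and take all thresholds equal to $3/4$. A node with $\varphi(g_v)\le0$ has an estimate of at most $1/2$, so it is neither expanded nor output. On the path to a positive label $j$, all logits are at least $\Lambda\min(1,\gamma/\|w_j\|_\infty)$. For large $\Lambda$ this label is output. Property 2 again bounds the cost. ∎

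## 4 Lower bound on the prediction cost

The lower bound covers a class of procedures that contains both searches. Fix numbers $\tau_v>0$ that do not decrease along root-to-leaf paths. For an instance $x$, sort the nodes by decreasing $\hat\eta_v(x)/\tau_v$, breaking ties by a fixed order in which parents precede children. A *best-first search* processes a prefix of this list, and may choose its length by any rule. It *reaches* a label if it evaluates the leaf of that label.

We also allow the optional normalization of Jasinska-Kobus et al. (2020), which divides the estimates of siblings by their sum when this sum is below 1. An ensemble reaches a label if one of its trees does.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $m\ge2$ and $h\ge1$ there is a distribution of instances with $2h$ features, at most three of them non-zero, and with one true label each, such that:*

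1. *A 1-vs-All model of precision $O(\log m)$ gives a positive score exactly to the true label. Another one, which uses only the first $2h-1$ features, ranks the true label strictly first.*
2. *Suppose that an ensemble of $E$ linear PLTs with best-first search reaches the true label with probability $\alpha$, and that $t=\lceil(\alpha h-\tfrac12)/E\rceil\ge1$. Then its expected cost is at least*
$$\frac{m^{1-1/t}}{C\,h^{11}\log m}.$$

The proof is in Appendix A. Each label has $h$ meanings, placed independently at random. In a fast tree only a few nodes are evaluated often, and their parameters cannot record which meanings belong together.

For $E=1$ and $\alpha>1-1/(2h)$ we get $t=h$. Taking $h=\lceil d/2\rceil$ for top-$k$ prediction and $h=\lfloor d/2\rfloor$ for thresholds shows that both exponents of Theorem 1 are optimal. Taking $h=\lceil3E\log_2m\rceil$ gives the following statement about high dimensions.

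**Corollary 1.** *There is a problem with $O(E\log m)$ features on which linear 1-vs-All makes no errors, while every ensemble of $E$ linear PLTs with best-first search and precision@1 of at least $1/2$ has expected cost at least $m/(E\log m)^{O(1)}$.*

Linear separability, sparse labels and sparse features therefore do not, even together, guarantee a polynomial speed-up.

## 5 Weights of unbounded precision

The bound of Theorem 1 is void if the weights have very many bits. For threshold-based prediction a sublinear cost is still possible.

**Theorem 3.** *Fix $d\ge2$ and $\delta>0$. For every 1-vs-All model with real weights, some linear PLT with threshold search returns the labels with positive scores on every $x\in\mathcal X_{\rm thr}$, at cost $O(k^{1/d}m^{1-1/d+\delta})$.*

The proof rescales the weight vectors in several ways, so that a typical negative instance meets the condition of Lemma 1(b) under one of them. Some loss in the exponent cannot be avoided.

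**Theorem 4.** *Fix $d=3s-1$. For every $m$ there are a 1-vs-All model and a finite set of instances, each with at most one positive score, with the following property. Every linear PLT whose threshold search reproduces the model on this set has cost $\Omega(m^{1-1/(2s-1)})$ on one of the instances.*

The exponent in Theorem 4 is larger than $1-1/\lfloor d/2\rfloor$ for every $s\ge2$. The proof uses only that each node is expanded on a convex set of instances. Both theorems are proved in Appendix B.

## 6 Learned features

The lower bounds depend on the representation of instances. Features adapted to the tree can make all node problems linearly separable.

**Proposition 2.** *For every label tree and every $k$ there are vectors $\psi(Y)\in\mathbb R^{2k+1}$, one for each set $Y$ of at most $k$ labels, and vectors $u_v$, such that $\langle u_v,\psi(Y)\rangle>0$ if and only if $Y$ contains a label below $v$.*

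*Proof.* Let $\varepsilon>0$ be small. Put $c_v=0$ in the root. If $v$ has depth $l$, give its children the values $c_v,\ c_v+\varepsilon^l,\ c_v+2\varepsilon^l,\dots$. Leaves below $v$ are within $2m\varepsilon^l$ of $c_v$, and all other leaves are at distance at least $\varepsilon^{l-1}/2$.

Let $\psi(Y)$ be the coefficient vector of $P(\theta)=\prod_{j\in Y}(\theta-c_j)^2$. Define $u_v$ by
$$\langle u_v,\psi(Y)\rangle=P(c_v+\varepsilon^{l-1/2})-2P(c_v).$$
Move $\theta$ from $c_v$ to $c_v+\varepsilon^{l-1/2}$. If $j$ is not below $v$, this multiplies $|\theta-c_j|$ by a factor within $1\pm2\sqrt\varepsilon$. If $j$ is below $v$, the new distance is positive and at least $1/(4m\sqrt\varepsilon)$ times the old one. The claim follows for small $\varepsilon$. ∎

After scaling the vectors $u_v$, threshold search in a balanced binary tree is exact and costs $O(k\log m)$. The proposition concerns only the capacity of the output layer. It does not bound the cost of computing the features.

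## 7 Summary

We determined the worst-case exponent of the prediction cost of linear PLTs that match a linear 1-vs-All model of moderate precision. It is $1-1/\lceil d/2\rceil$ for top-$k$ prediction and $1-1/\lfloor d/2\rfloor$ for thresholds. A subpolynomial cost can thus be guaranteed only for $d\le2$ and $d\le3$, respectively. The large speed-ups seen on benchmarks must rest on further structure of the data.

Several questions remain open. For real weights our bounds do not meet, and we have no upper bound for top-$k$ search. The lower bounds do not cover beam search. The constants in the construction grow at least exponentially with $d$, and we do not claim that the usual independent training of nodes finds the classifiers constructed here.

## References

- P. Afshani and P. Cheng. An optimal lower bound for simplex range reporting. arXiv:2210.14736, 2022.
- N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
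- P. Bartlett and R. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, 8, 1996.
- V. Boltyanski. The problem of illuminating the boundary of a convex body. *Izv. Mold. Fil. AN SSSR*, 76, 1960.
- R. Busa-Fekete, K. Dembczyński, A. Golovnev, K. Jasinska, M. Kuznetsov, M. Sviridenko, and C. Xu. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.
- A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *NIPS*, 2012.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.
- A. Grivas, A. Vergari, and A. Lopez. Taming the sigmoid bottleneck: provably argmaxable sparse multi-label classification. *AAAI*, 2024.
- H. Hadwiger. Ungelöste Probleme Nr. 38. *Elemente der Mathematik*, 15, 1960.
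- K. Jasinska, K. Dembczyński, R. Busa-Fekete, K. Pfannschmidt, T. Klerx, and E. Hüllermeier. Extreme F-measure maximization using sparse probability estimates. *ICML*, 2016.
- K. Jasinska-Kobus, M. Wydmuch, K. Dembczyński, M. Kuznetsov, and R. Busa-Fekete. Probabilistic label trees for extreme multi-label classification. arXiv:2009.11218, 2020.
- X. Liu, W.-C. Chang, H.-F. Yu, C.-J. Hsieh, and I. Dhillon. Label disentanglement in partition-based extreme multilabel classification. *NeurIPS*, 2021.
- J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, 8, 1992a.
- J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2, 1992b.
- Y. Prabhu, A. Kag, S. Harsola, R. Agrawal, and M. Varma. Parabel: partitioned label trees for extreme classification with application to dynamic search advertising. *WWW*, 2018.
- T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
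- P. Ram and A. Gray. Maximum inner-product search using cone trees. *KDD*, 2012.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.
- H. Zhu, X. Li, P. Zhang, G. Li, J. He, H. Li, and K. Gai. Learning tree-based deep model for recommender systems. *KDD*, 2018.

## A Proof of the result from Section 4

**The instances.** Let $M=m^3$ and $U=[h]\times[M]$. The element $(i,\theta)\in U$ is the instance with the $2h$ features
$$\theta\cdot\mathbf 1[i=a]\ \ (a\le h),\qquad \mathbf 1[i=a]\ \ (a<h),\qquad \theta^2 .$$
Label $j$ owns the instances $(i,\theta_{ji})$, $i\in[h]$, and the distribution is uniform over these $hm$ instances.

Suppose that for each $i$ the numbers $\theta_{1i},\dots,\theta_{mi}$ are distinct. The score $1-2(\theta-\theta_{ji})^2$ is affine in the features and is positive only for the owner. The score $2\theta\theta_{ji}-\theta_{ji}^2$ does not use the last feature and is strictly largest for the owner. This proves part 1.

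Every cost is at least 1, so for part 2 we may assume $t\ge2$ and $m\ge Ch^{11}$. Then $E<h$. Draw all $\theta_{ji}$ independently and uniformly from $[M]$. They are distinct as required with probability at least $3/4$. For each $t\le h$ put
$$\rho=\frac1{8h^2},\qquad \varepsilon_1=\frac{\rho}{8h\,m^{1/t}},\qquad \varepsilon=\frac{\rho^2\varepsilon_1}{h},\qquad N=\Big\lfloor\frac{c\rho m}{h\log m}\Big\rfloor ,$$
where $c$ is a small absolute constant. We show that the expected cost exceeds $\varepsilon N=\Omega\big(m^{1-1/t}/(h^{11}\log m)\big)$.

**Sketches.** A *sketch* is a tree with at most $N$ nodes, together with vectors $u_v$, numbers $\tau_v$, a tie-breaking order, a choice of whether to normalize, and a set of marked nodes with weights $m_v\in[m]$.

For $x\in U$, sort the marked nodes in best-first order. Let $F(x)$ be the longest prefix of total weight at most $\rho\varepsilon_1m$. The sketch determines the family of sets
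$$A_v=\{x\in U: v\in F(x)\},\qquad v\text{ marked}.$$

We claim that there are only $m^{O(hN)}$ such families. There are $m^{O(N)}$ choices of the discrete data. As in Bartlett and Williamson (1996), we take the exponentials of the coordinates of the $u_v$ as variables. The features are non-negative integers bounded by $M^2$, so each $\sigma(\langle u_v,x\rangle)$ is a rational function of degree $m^{O(1)}$ in these variables. Together with the $\tau_v$ there are $O(hN)$ variables.

By the theorem of Warren (1968), in the form that allows zeros (Goldberg and Jerrum, 1995), $q$ polynomials of degree at most $D$ in $\nu$ variables have at most $O(qD)^\nu$ sign patterns. We apply it first to the tests that decide, for each $x\in U$, which siblings are normalized. With their outcomes fixed, we apply it to the comparisons of the ratios $\hat\eta_v(x)/\tau_v$. Both times $q$ and $D$ are $m^{O(1)}$, which proves the claim. For small $c$ the number of families is at most $e^{\rho m/2}$.

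**No sketch serves many labels.** A sketch *serves* a label if some set $A_v$ with $|A_v|\le\varepsilon_1|U|$ contains at least $t$ instances of that label.

Fix such a set, and let $\mu_i$ be its density in $\{i\}\times[M]$. It contains $t$ instances of a given label with probability at most
$$\Big(\sum_i\mu_i\Big)^t\le(h\varepsilon_1)^t\le\frac{\rho}{8m}.$$
A fixed family has at most $m$ sets. It therefore serves each label with probability at most $\rho/8$, independently over the labels. The probability that it serves at least $\rho m$ labels is at most $(e/8)^{\rho m}\le e^{-\rho m}$.

The union bound over all families and all $t\le h$ gives $he^{-\rho m/2}<1/2$. We fix distinct values $\theta_{ji}$ for which no sketch serves $\rho m$ labels, for any $t$.

**A fast ensemble yields such a sketch.** Suppose that the expected cost is at most $\varepsilon N$. We have $\alpha h\ge E(t-1)+\tfrac12$. Hence at least $m/(2h)$ labels are reached on more than $E(t-1)$ of their instances. Each of them is reached on at least $t$ instances by a single tree. So one tree does this for at least $m/(2h^2)=4\rho m$ labels. We consider only that tree.

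Call a node *busy* if it is evaluated with probability at least $\varepsilon$. There are at most $N$ busy nodes, and the parent and siblings of a busy node are busy. Mark the busy internal nodes that are expanded with probability less than $\varepsilon$, and let $m_v$ be the number of labels below $v$. The busy nodes now form a sketch. Each label is either a busy leaf or lies below exactly one marked node. We discard three sets of labels.

1. The labels whose leaves are busy. There are at most $N\le\rho m$ of them.
2. The owners of instances $x$ on which some expanded marked node is outside $F(x)$. The expanded marked nodes form a prefix of the best-first order of marked nodes, and their expected total weight is at most $\varepsilon m$. By Markov's inequality this weight exceeds $\rho\varepsilon_1m$ on at most a $\rho/h$ fraction of the $hm$ instances. So at most $\rho m$ labels are discarded.
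3. The labels below marked nodes with $|A_v|>\varepsilon_1|U|$. By the definition of $F$ we have $\sum_v m_v|A_v|\le\rho\varepsilon_1m|U|$, so there are at most $\rho m$ of them.

At least $\rho m$ of the $4\rho m$ labels remain, and the sketch serves each of them. This contradiction proves Theorem 2. ∎

## B Proofs of the results from Section 5

### B.1 Proof of Theorem 3

As in Section 3.3, it suffices to treat points $p_j$ in one affine hyperplane of $\mathbb R^{d+1}$, with $\varphi(p)=\langle p,x\rangle$. Let $H=\lceil2/\delta\rceil$ and $r=2(m/k)^{1/H}$.

**The tree.** Each *main node* holds a set $S$ and a polyhedron $\Delta=\{\lambda_1\ge0,\dots,\lambda_b\ge0\}\supseteq S$, where $\lambda_1\equiv1$. In the root, $\Delta$ is the whole hyperplane. If $|S|\le2rk$, the points of $S$ become leaves. Otherwise we proceed in three steps.

1. Split $S$ into classes $S_i\subseteq\Delta_i$ by Fact 1(i). Split each class into blocks according to which of the $\lambda_a$ vanish.
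2. For each block and each $\lambda_a$ positive on it, apply Lemma 1 in $\mathbb R^{d+1}$ to the rescaled points $p/\lambda_a(p)$, with $R=b+1$ and the largest allowed $\varepsilon$. A point set aside in any application becomes a leaf.
3. In each block, take the common refinement of these groupings. Each resulting group has at most $b$ representatives. Attach a path of nodes carrying them. Its last node is a main node that holds the group and the polyhedron $\Delta\cap\Delta_i$.

There are at most $H$ levels of main nodes below the root, so $b=O(1)$ throughout. Each main node has $O(r)$ main successors. It accounts for $O(rk)$ calls, including the paths to these successors.

We define the classifiers and thresholds as in part 2 of Theorem 1. Positive rescaling preserves sparsity, so Lemma 1(a) gives $\varphi(g)\ge\varphi(p)/\lambda_a(p)>0$ for the representatives of a positive label $p$. Hence the predictions are correct for large $\Lambda$.

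**The cost.** Call a main node *clear* if $\varphi\le0$ on its polyhedron. Successors of a clear node are clear. Any main node has only $O(r^{1-1/d})$ successors that are not clear, because $|S_i|>k$ forces $\varphi$ to cut the corresponding $\Delta_i$.

In a clear node, $-\varphi=\sum_ac_a\lambda_a$ with all $c_a\ge0$, as in (2). All but $O(r^{1-1/d})$ of the polyhedra $\Delta_i$ are cut by none of the functions $c_a\lambda_a-c_{a'}\lambda_{a'}$. On such a polyhedron one term $c_a\lambda_a$ is the largest everywhere, so
$$c_a\lambda_a\le-\varphi\le b\,c_a\lambda_a\quad\text{on }S_i .$$

On a block where $\lambda_a>0$, Lemma 1(b) applies to the points rescaled by $\lambda_a$. On a block where $\lambda_a=0$ we have $\varphi=0$, and it applies to the points rescaled by $\lambda_1$. In both cases every path leaving the block contains a node that is not expanded. A clear node therefore has $O(r^{1-1/d})$ expanded successors.

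Along a path, the transition to clear nodes happens at most once, with $O(r)$ choices. So $O(r\cdot r^{H(1-1/d)})$ main nodes are expanded, and the cost is $O\big(k(m/k)^{1-1/d+2/H}\big)$. ∎

### B.2 Proof of Theorem 4

We may assume $m=q^{2s-1}$, adding labels that are never positive if necessary.

**The model.** An instance is a tuple $(P_1,\dots,P_s)$ of polynomials of degree at most 2 whose coefficients of $\theta^2$ sum to 1. These tuples form an affine space of dimension $3s-1$. A tuple for which this sum is positive denotes the instance obtained by scaling. A sum of such tuples then denotes a convex combination of the corresponding instances.

The labels $j\in[m]$ enumerate the vectors $(a_{j1},\dots,a_{js},t_{j2},\dots,t_{js})\in[q]^{2s-1}$. Put $t_{j1}=0$ and $\theta_{ji}=a_{ji}+j/(8qm)$. For a large number $M$, label $j$ has the score
$$-\sum_{i=1}^s M^{t_{ji}}P_i(\theta_{ji}).$$

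Let $\xi=1/(16qm)$ and $B_{ji}(\theta)=(\theta-\theta_{ji})^2-\xi^2$. This polynomial is negative at $\theta_{ji}$ and positive at $\theta_{j'i}$ for all $j'\ne j$. So the instance with $P_i=B_{ji}$ has exactly the label $j$. Here and below, unspecified components are zero.

With $Q(\theta)=\theta^2+1$, we define at most $2sq$ *witnesses*:

- for $i\in[s]$ and $b\in[q]$, the instance $y_{ib}$ with $P_i=(\theta-b)^2+\tfrac14$;
- for $i\ge2$ and $t\in[q]$, the instance $z_{it}$ with $P_1=Q$ and $P_i=M^{-t-1/2}Q$.

No witness has a positive score. The finite set of the theorem consists of all instances named in this proof.

**Convexity.** For a node $v$ let $D_v=\{x:\hat\eta_v(x)\ge\tau_v\}$. This set is convex, because $\log\sigma$ is concave. It contains every instance on which a label below $v$ is output. An internal node $v$ is expanded on all of $D_v$.

Suppose first that three labels below $v$ have values $a<b<c$ of the coordinate $a_{\cdot i}$. Let $\theta_a,\theta_b,\theta_c$ be their points $\theta_{\cdot i}$. The distribution on $\{\theta_a,\theta_b\}$ with mean $b$ has variance $(b-\theta_a)(\theta_b-b)\le1/8$. The one on $\{\theta_a,\theta_c\}$ with mean $b$ has variance at least $7/8$. A mixture of the two has mean $b$ and variance $\tfrac14+\xi^2$. The corresponding mixture of the three polynomials $B_{\cdot i}$ equals $(\theta-b)^2+\tfrac14$. Hence $y_{ib}\in D_v$.

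Suppose next that two labels $j,j'$ below $v$ have $t_{ji}\le t<t_{j'i}$. Let $\kappa=1/(2(q+1)^2)$. Define $x$ and $x'$ by
$$x:\quad P_1=\kappa B_{j1},\qquad P_i=M^{-t-1/2}(Q-\kappa B_{j'i}),$$
$$x':\quad P_1=Q-\kappa B_{j1},\qquad P_i=M^{-t-1/2}\kappa B_{j'i}.$$
On $[1,q+1]$ the polynomials $Q-\kappa B$ take values between $1$ and $2(q+1)^2$. So on $x$ all labels other than $j$ have negative scores, and $j$ has a score of at least $\kappa\xi^2-2(q+1)^2M^{-1/2}$. On $x'$ all labels other than $j'$ have negative scores, and $j'$ has a score of at least $\kappa\xi^2M^{1/2}-2(q+1)^2$. Both bounds are positive for large $M$. Hence $x,x'\in D_v$. Their sum is $z_{it}$, so $z_{it}\in D_v$.

**Counting.** If $D_v$ contains no witness, the labels below $v$ take at most two values of each $a_{\cdot i}$ and one value of each $t_{\cdot i}$. There are thus at most $2^s$ of them.

On the path to each label, select the first node that is a leaf or whose set $D_v$ contains no witness. At least $m/2^s$ distinct nodes are selected. Each of them is evaluated on some witness, since it is the root or its parent is expanded on a witness. Some witness therefore has cost at least
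$$\frac{m}{2^{s+1}sq}=\Omega\big(m^{1-1/(2s-1)}\big).\qquad∎$$
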